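# Convergence Rates and Bandwidth Requirements for Frame Theoretic Convolutional Gridding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frame theoretic convolutional gridding recovers $2m+1$ modes of a function from $2n+1$ non-uniform Fourier samples, using a density compensation matrix of bandwidth $r$. Gelb and Song bounded its distance from the Fourier frame approximation by a matrix residual, which they did not estimate. We replace that bound by a convergence rate. For samples jittered by at most $\theta\in(0,1/4)$, a positive periodic Lipschitz window, $r\le m$ and $n\ge C_0m$, their method has error $O(r^{2\theta-1/2})$ on functions of bounded variation. For the worst jitter no banded matrix does better, even on smooth functions, while $r$ is below a fixed fraction of $m$. We then consider functions that are supported, and reconstructed, at distance $\varepsilon$ from the boundary. A different matrix makes the banding error decay like $e^{-2\pi\varepsilon r}$, up to a polynomial factor, for every Fourier frame in any dimension. For one-dimensional jittered samples and $\varepsilon<1/4$, the worst-case bandwidth at which the compensated sum attains the frame approximation rate is of order $\varepsilon^{-1}\log n$.

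## 1. Introduction

Magnetic resonance imaging and synthetic aperture systems measure the Fourier transform of an object at points that need not form a lattice. Convolutional gridding, or the non-uniform FFT, is a standard way to invert such data [6]. The samples are weighted by *density compensation factors* (DCFs), convolved onto a lattice, and passed to the FFT. The accuracy depends mainly on the DCFs.

Sedarat and Nishimura [11] chose the DCFs by treating gridding as an approximation to least squares. Gelb and Song [3] compared the gridding reconstruction $\tilde A_{cg}(f)$ with a Fourier frame approximation $A_{frm}(f)$. For the latter they gave the rate $n^{-p-1/2}$ when $\hat f(l)=O(|l|^{-p-1})$. Their link between the two methods [3, Theorem 2.4] reads, in the notation of Section 2,
$$
\|\tilde A_{cg}(f)-A_{frm}(f)\|\le \frac{\|(\Psi^*\Psi)^{-1}\|}{\min w}\,\|\Psi^*\Psi\Omega D-\Psi^*\|_F\,\|\mathbf f\|. \tag{1.1}
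$$
They choose the DCF matrix $D$ to minimize the Frobenius norm among matrices of bandwidth $r$. They observe convergence numerically for $r$ of order $\log n$, where applying $D$ costs no more than the FFT. The method has since been used in two dimensions [9].

The estimate (1.1) gives no rate, and in general it cannot prove convergence for a narrow band: its Frobenius norm can be at least a constant times $(m/r)^{1/2}$ for every $D$ (Remark 2). We are not aware of an earlier convergence rate in $r$ for this method.

Several neighboring questions have been answered. Kircheis and Potts [8] construct diagonal DCFs that are exact for trigonometric polynomials under twofold oversampling. Wind-Andersen [13] determines, to first order in the jitter, the error left by diagonal DCFs at oversampling ratios between one and two. Regularized Lagrange series recover point values of oversampled bandlimited functions of one variable from nearby non-uniform samples with exponential accuracy [7, 14], and Huang and Zhang [5] find the optimal rate of local recovery from uniform samples. There are also fast direct solvers based on multipole or hierarchical compression [2, 12]. These are not banded, and our lower bounds do not apply to them.

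Our purpose is to determine what a given bandwidth achieves. For jitter bounded by $\theta\in(0,1/4)$, a positive periodic Lipschitz window and $n\ge C_0m$, we prove that the matrix chosen in [3] satisfies
$$
\|\tilde A_{cg}(f)-A_{frm}(f)\|+\|f-\tilde A_{cg}(f)\|\le C\min(r,m)^{2\theta-1/2}\|f\|_{BV}.
$$
For $r\le m/C$ this is the best possible worst-case rate among all banded matrices. We then restrict the support of $f$, and the reconstruction, to points at distance at least $\varepsilon$ from the boundary. For jitter below $1/4$, the bandwidth needed for the rate $n^{-p-1/2}$ has three regimes:

| Margin | Bandwidth needed |
|---|---|
| $\varepsilon=0$ (with $m\asymp n$) | order $n$, for every non-constant jitter |
| $0<\varepsilon<1/4$ | order $\varepsilon^{-1}\log n$, for the worst jitter |
| $1/4<\varepsilon<1/2$ | $1$ |

The lower bound in the second row concerns the compensated sum that gridding evaluates, and the leading constants of our two bounds agree as $\varepsilon\to0$. The third row is the counterpart of the result in [8], and is included for comparison.

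Section 2 analyzes the method of [3] and proves the matching lower bound. Section 3 treats a positive margin, first in any dimension and then for jittered samples. Section 4 contains concluding remarks.

## 2. Banded Gridding and the Frame Approximation

### 2.1. The Two Reconstructions

We work on $I=[-\frac12,\frac12]$. Translating from the interval $[0,1]$ of [3] multiplies the matrices below by diagonal unitary matrices, and changes no norm or bandwidth. Write $e_t(x)=e^{2\pi itx}$ and $\hat f(t)=\int_I f\,\overline{e_t}$. The samples are taken at
$$
\lambda_j=j+\delta_j,\qquad |\delta_j|\le\theta,\qquad 0<\theta<\tfrac14,\qquad j\in\mathbb Z .
$$
We put $\varphi_j=e_{\lambda_j}$ and $\kappa=\frac12-2\theta$. The window $w$ is positive and has a Lipschitz 1-periodic extension, as does the window $e^{-a|x|}$ used in [3]. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ in this section depend only on $\theta$ and $w$. A *dyadic* number is one of $1,2,4,\dots$

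We use two classical facts [15, Chapters 1 and 4]. By Kadec's theorem, $\{\varphi_j\}$ is a Riesz basis of $L^2(I)$ with bounds depending only on $\theta$. Its dual basis $\{\tilde\varphi_j\}$ has the Fourier transforms
$$
L_j(t)=\frac{G(t)}{G'(\lambda_j)(t-\lambda_j)},\qquad G(z)=(z-\lambda_0)\prod_{k\ge1}\Big(1-\frac z{\lambda_k}\Big)\Big(1-\frac z{\lambda_{-k}}\Big).
$$

Let $Tf=(\hat f(\lambda_j))_{j\in\mathbb Z}$, so that $T^*a=\sum a_j\varphi_j$. The data are $\mathbf f=(\hat f(\lambda_j))_{|j|\le n}$, and finite vectors are extended by zero. Put $\psi_l=e_l/w$ and
$$
\Psi=[\langle\psi_l,\varphi_j\rangle]_{|j|\le n,\,|l|\le m},\qquad \Omega=[\hat w(l-\lambda_j)]_{|l|\le m,\,|j|\le n}.
$$
The two reconstructions are
$$
A_{frm}(f)=\sum_{|l|\le m}(\Psi^\dagger\mathbf f)_l\,\psi_l,\qquad
\tilde A_{cg}(f)=\sum_{|l|\le m}(\Omega D\mathbf f)_l\,\psi_l=Q_mT^*D\mathbf f .
$$
Here $Q_mu=w^{-1}S_m(wu)$, where $S_m$ is the Fourier partial sum. The $Q_m$ are uniformly bounded projections onto $V_m=\operatorname{span}\{\psi_l:|l|\le m\}$.

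A complex matrix $D$ has *bandwidth $r$* if $D_{jk}=0$ for $|j-k|\ge r$. The choice made in [3] is
$$
D\in\operatorname{argmin}\{\|\Psi^*\Psi\Omega D-\Psi^*\|_F:\ D\text{ has bandwidth }r\}. \tag{2.1}
$$
We first record the stability of $A_{frm}$. Results of this type are known [1], and we include the short proof.

**Lemma 2.1.** *Let $u\in H^1(I)$, $R\ge1$ and $M>0$.*

(i) *If $\|u'\|\le R\|u\|$, then $\sum_{|j|>M}(|\hat u(j)|^2+|\hat u(\lambda_j)|^2)\lesssim (R/M)\|u\|^2$.*

(ii) *If $|j|\le m/2$ and $\|(e_{-j}u)'\|\le R\|u\|$, then $\|u-Q_mu\|\lesssim(R/m)^{1/2}\|u\|$.*

*Proof.* For $M<R$, part (i) follows from the upper frame bound. Otherwise, integration by parts gives $2\pi|t\hat u(t)|\le2\|u\|_\infty+|\widehat{u'}(t)|$, and
$$\|u\|_\infty^2\le\|u\|^2+2\|u\|\|u'\|\le3R\|u\|^2.$$
The upper frame bound for $u'$ now bounds the sum by $C(R/M+R^2/M^2)\|u\|^2$. For (ii), apply (i) to $we_{-j}u$ with $M=m/2$. ∎

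**Proposition 2.2.** *There is $C_0=C_0(\theta,w)\ge1$ such that, for $n\ge C_0m$, we have $\|\Psi c\|\asymp\|c\|\asymp\|\Omega^*c\|$ for all $c$. Moreover, $A_{frm}$ is then a uniformly bounded projection onto $V_m$, and*
$$
\|A_{frm}(u)-Q_mu\|\lesssim\|u-Q_mu\|,\qquad u\in L^2(I). \tag{2.2}
$$

*Proof.* Let $P=\sum_{|l|\le m}c_le_l$. The data vectors of $u=P/w$ and $u=Pw$ are $\Psi c$ and $\Omega^*c$. In both cases $\|u\|\asymp\|c\|$ and $\|u'\|\lesssim m\|u\|$. Subtracting the tail in Lemma 2.1(i) from the lower frame bound proves the first claim. Thus $\Psi^\dagger$ is a uniformly bounded left inverse of $\Psi$. Finally, $A_{frm}(u)-Q_mu=A_{frm}(u-Q_mu)$. ∎

Let $\|f\|_{BV}=\sup|f|+\operatorname{Var}f$. Then $|\hat f(t)|\lesssim\|f\|_{BV}/(1+|t|)$, and likewise for $wf$. Hence (2.2) gives
$$
\|f-A_{frm}(f)\|\lesssim m^{-1/2}\|f\|_{BV}. \tag{2.3}
$$
If $\hat f(l)$ and $\hat w(l)$ are $O(|l|^{-p-1})$ for some $p\in\mathbb N$, then so is their convolution. In that case (2.2) gives the *frame rate* $O(m^{-p-1/2})$.

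### 2.2. Localization of the Dual Frame

We need to know how well $\tilde\varphi_j$ is approximated by the $\varphi_k$ with $k$ near $j$. To this end we compare $G$ with an analytic function of bounded argument. This idea comes from the proof of Kadec's theorem through the Helson–Szegő condition [4].

Let $\delta(t)=\delta_k$ on $[k-\frac12,k+\frac12)$, and define in the upper half plane
$$
h(z)=\exp\int_{\mathbb R}\delta(t)\Big(\frac1{t-z}-\frac t{1+t^2}\Big)dt,\qquad H(x,y)=|h(x+iy)|.
$$
Note that $H(0,1)=1$.

**Proposition 2.3.**

(i) *If $|x-x'|\le y$, then $H(x,y)\asymp H(x',y)$. If $y\le Y$, then*
$$(Y/y)^{-2\theta}\le H(x,Y)/H(x,y)\le (Y/y)^{2\theta}.$$

(ii) *For $-2\le a\le2$ and $1\le y\le Y$,*
$$
\sum_{l\in\mathbb Z}\frac{H(l,y)^a}{Y^2+(l-x)^2}\lesssim\frac{H(x,Y)^a}{Y}.
$$
*In particular, the mean of $H(l,y)^a$ over $Y$ consecutive integers, one of which is $x$, is $\lesssim H(x,Y)^a$.*

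(iii) *For $j,l\in\mathbb Z$,*
$$|G'(\lambda_j)|\asymp H(j,1),\qquad |L_j(l)|\lesssim\frac{H(l,1)}{H(j,1)(1+|l-j|)}.$$

*Proof.* Differentiation under the integral gives $|\partial_x\log H|\le\pi\theta/y$ and
$$|\partial_y\log H|\le\theta\int\frac{2y|t|}{(t^2+y^2)^{2}}\,dt=\frac{2\theta}y.$$
This proves (i).

Since $|\operatorname{Im}\log h|\le\pi\theta$ and $2\pi\theta<\pi/2$, the function $\operatorname{Re}h^a$ is positive, harmonic and comparable to $H^a$. A positive harmonic function dominates the Poisson integral of its values on a horizontal line. Therefore
$$
\int\frac{Y\,H(t,y)^a}{Y^2+(t-x)^2}\,dt\lesssim H(x,y+Y)^a .
$$
By (i), the integral is comparable to the corresponding sum and $H(x,y+Y)\asymp H(x,Y)$. This proves (ii).

For $\operatorname{Im}z=1$ we have
$$
\log\Big|\frac{\lambda_k-z}{k-z}\Big|=\operatorname{Re}\int_{k-1/2}^{k+1/2}\frac{\delta(t)}{t-z}\,dt+O(|k-z|^{-2}).
$$
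Subtract the case $z=i$ from the case $z=x+i$ and sum over $k$. By the product formula for the sine, and since $|G(i)|\asymp1\asymp|\sin\pi(x+i)|$, we obtain $|G(x+i)|\asymp H(x,1)$. Consecutive $\lambda_k$ are between $\frac12$ and $\frac32$ apart, so
$$
\frac{|G(x)|}{|G(x+i)|}=\prod_k\big(1+(x-\lambda_k)^{-2}\big)^{-1/2}\asymp\min_k|x-\lambda_k|.
$$
Letting $x\to\lambda_j$, and then taking $x=l$, gives (iii). ∎

For dyadic $R$ define
$$
b_j(R)=R^{-1/2}\sum_{y\le R,\ y\text{ dyadic}}\frac{H(j,y)^2}{H(j,1)H(j,R)} . \tag{2.4}
$$
The terms with $y=1$ and $y=R$ are reciprocal, so $b_j(R)\ge R^{-1/2}$.

**Proposition 2.4.** *Let $R$ be dyadic.*

(i) *There is $v\in\operatorname{span}\{\varphi_k:|k-j|<R\}$ with $\|\tilde\varphi_j-v\|\lesssim b_j(R)$.*

(ii) *If $R\le m+1-|j|$, then $\|\tilde\varphi_j-Q_m\tilde\varphi_j\|\lesssim b_j(R)$.*

(iii) *For dyadic $J\le R$, the mean of $b_j(R)$ over any $J$ consecutive integers is $\lesssim R^{-\kappa}J^{-2\theta}\log 2J$. In particular, $b_j(R)\lesssim R^{-\kappa}$.*

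(iv) *If the $\delta_k$ are independent with mean zero, then $\mathbb E\,b_j(R)\lesssim R^{-1/2}\log2R$.*

*Proof.* We have $\tilde\varphi_j=\sum_lL_j(l)e_l$ and $e_l=\sum_kL_k(l)\varphi_k$. Truncate both expansions:
$$
u=\sum_{|l-j|<R/2}L_j(l)e_l,\qquad v=\sum_{|l-j|<R/2}L_j(l)\sum_{|k-l|<R/2}L_k(l)\varphi_k .
$$
Proposition 2.3 with $a=2$ gives
$$\|\tilde\varphi_j-u\|\lesssim R^{-1/2}H(j,R)/H(j,1)\le b_j(R).$$
With $a=-2$, it shows that the inner sum in $v$ differs from $e_l$ by $\lesssim R^{-1/2}H(l,1)/H(j,R)$. Hence
$$
\|u-v\|\lesssim\frac{R^{-1/2}}{H(j,1)H(j,R)}\sum_{|l-j|<R/2}\frac{H(l,1)^2}{1+|l-j|}.
$$
For each dyadic $y\le R$, the terms of the last sum with $y/2<1+|l-j|\le y$ contribute $\lesssim H(j,y)^2$. This proves (i).

Under the hypothesis of (ii), the frequencies of $u$ are farther than $R/2$ from every integer outside $[-m,m]$. Since $\sum l^2|\hat w(l)|^2<\infty$,
$$
\|u-Q_mu\|\lesssim\|u\|\sum_{|l|>R/2}|\hat w(l)|\lesssim R^{-1/2}\le b_j(R).
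$$
Together with the bound on $\tilde\varphi_j-u$, this proves (ii).

For (iii), fix $x$ in the block of integers and put $\xi=H(x,J)/H(x,R)$. If $y\ge J$, then $H(j,y)\asymp H(x,y)$ on the block. The mean of the $y$-th term of (2.4) is therefore at most a constant times
$$
\frac{H(x,y)^2}{H(x,J)H(x,R)}\le\min\{\xi(y/J)^{4\theta},\ \xi^{-1}(R/y)^{4\theta}\}.
$$
The two expressions on the right are geometric sequences in dyadic $y$, one increasing and one decreasing, with product $(R/J)^{4\theta}$. Their minimum thus sums to $O((R/J)^{2\theta})$.

If $y<J$, cut the block into pieces of length $y$. On each piece $H(j,y)$ is constant up to a bounded factor, and the mean of $1/H(j,1)$ is $\lesssim1/H(j,y)$. The mean of $H(j,y)^2/H(j,1)$ over the block is therefore at most a constant times the mean of $H(j,y)$, which is $\lesssim H(x,J)$. Each of these $\log_2J$ values of $y$ contributes $\lesssim\xi\le(R/J)^{2\theta}$. This proves (iii).

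Finally, the logarithm of each term of the sum in (2.4) has the form $\sum_ka_k\delta_k$, with deterministic coefficients $|a_k|\lesssim(1+|k-j|)^{-1}$. Hoeffding's lemma, $\mathbb Ee^{a\delta_k}\le e^{a^2\theta^2/2}$, shows that each term has bounded expectation. This proves (iv). ∎

### 2.3. Linking the Two Methods with a Rate

We can now replace (1.1) by an a priori estimate.

**Theorem 2.5.** *Let $0<\theta<1/4$ and let $w$ be as in Section 2.1. Suppose that $n\ge C_0m$, that $r\ge1$, and that $D$ is any solution of (2.1). Put $\bar r=\min(r,m)$. Then, for every $f$ of bounded variation,*
$$
\|\tilde A_{cg}(f)-A_{frm}(f)\|+\|f-\tilde A_{cg}(f)\|\le C(\theta,w)\,\bar r^{\,2\theta-1/2}\|f\|_{BV}.
$$
*If the $\delta_j$ are independent with mean zero, the expected supremum of the left side over $\|f\|_{BV}\le1$ is at most $C(\theta,w)\,\bar r^{\,-1/2}\log^2(2\bar r)$.*

*Proof.* Let $\|f\|_{BV}\le1$. By (2.3), it suffices to estimate
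$$
\tilde A_{cg}(f)-A_{frm}(f)=\sum_{|j|\le n}\hat f(\lambda_j)u_j,\qquad u_j=Q_mT^*\mathbf d_j-A_{frm}(\tilde\varphi_j),
$$
where $\mathbf d_j$ is the $j$-th column of $D$.

The $j$-th column of the residual in (2.1) is $\Psi^*\Psi(\Omega\mathbf d_j-\Psi_j^\dagger)$, where $\Psi_j^\dagger$ is the $j$-th column of $\Psi^\dagger$. By Proposition 2.2 its norm is comparable to $\|u_j\|$, and the same holds for any competing column. The columns are minimized separately, so
$$
\|u_j\|\lesssim\|Q_mv-A_{frm}(\tilde\varphi_j)\|\quad\text{for all } v\in\operatorname{span}\{\varphi_k:|k-j|<r,\ |k|\le n\}. \tag{2.5}
$$
Proposition 2.4(i), (ii) and (2.2) now give
$$
\|u_j\|\lesssim b_j(R)\quad\text{for dyadic }R\le\min(r,\,m+1-|j|). \tag{2.6}
$$
Let $\rho\asymp\bar r$ be the largest dyadic number not exceeding $\min(r,m/2+1)$. Put $N=\min(C_1\rho^2,m/2)$, where $C_1\ge2$ is a large constant. We use $|\hat f(\lambda_j)|\lesssim(1+|j|)^{-1}$ and divide the sum into four ranges.

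*Range 1: $|j|\le N$.* Use (2.6) with $R=\rho$, and group the nonzero indices by $J\le|j|<2J$ with $J$ dyadic. Apply Proposition 2.4(iii), first cutting the groups with $J>\rho$ into blocks of length $\rho$. There are $O(\log2\rho)$ such groups. Since $\theta>0$, the contribution is at most a constant times
$$
\rho^{-\kappa}\sum_{J\le\rho}J^{-2\theta}\log2J+\rho^{-1/2}\log^22\rho\lesssim\rho^{-\kappa}.
$$

*Range 2: $N<|j|\le m/2$.* The triangle inequality would lose a factor $\log m$ here, so we bound the columns of $D$ instead. If this range is nonempty, then $N=C_1\rho^2<m/2$, and hence $r<2\rho<m/C_1$.

For $v=T^*\mathbf d_j$, the Riesz bounds give $\|(e_{-j}v)'\|\lesssim r\|v\|$. When $C_1$ is large, Lemma 2.1(ii) implies $\|v\|\le2\|Q_mv\|$. The competitor $0$ in (2.5) shows that $\|Q_mv\|\lesssim1$. Thus $\|\mathbf d_j\|\lesssim1$.

Let $a$ be the restriction of $\mathbf f$ to this range, so that $\|a\|\lesssim N^{-1/2}$. Each row of $D$ has fewer than $2r$ nonzero entries. By the Cauchy–Schwarz inequality,
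$$\|Da\|^2\le2r\sum_j|a_j|^2\|\mathbf d_j\|^2\lesssim r/N.$$
The contribution is $\lesssim\|Da\|+\|\Psi^\dagger a\|\lesssim\rho^{-1/2}$.

*Range 3: $m/2<|j|\le m$.* Taking the largest admissible $R$ in (2.6), we obtain a contribution
$$\lesssim m^{-1}\sum_{k=1}^m\min(r,k)^{-\kappa}\lesssim\rho^{-\kappa}.$$

*Range 4: $m<|j|\le n$.* Since $1/w$ has bounded variation, $|\Psi_{jl}|\lesssim(1+|j-l|)^{-1}$. The competitor $0$ in (2.5) gives $\|u_j\|\lesssim\|\Psi_j^\dagger\|\lesssim(|j|-m)^{-1/2}$. The contribution is
$$\lesssim\sum_{j>m}j^{-1}(j-m)^{-1/2}\lesssim m^{-1/2}.$$

This proves the first assertion. All these majorants are independent of $f$. In the random case, use Proposition 2.4(iv) in Ranges 1 and 3. Their expected contributions become $O(\rho^{-1/2}\log^22\rho)$ and $O(\rho^{-1/2}\log2\rho)$. ∎

Neither additional smoothness nor another choice of $D$ improves the worst-case rate. The reason is that a smooth function can have finitely many nonzero samples while its expansion in $\{\varphi_k\}$ converges slowly.

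**Theorem 2.6.** *Let $0<\theta<1/4$, let $w$ be as in Section 2.1, and let $p\in\mathbb N$. Suppose that the $\delta_j$ are not all equal. There exist $f\in H^1(I)$ with $\hat f(t)=O(|t|^{-p-1})$ and constants $c,C>0$ such that, for all $n$, all $m\ge Cr$ and every $D$ of bandwidth $r$,*
$$
\|f-\tilde A_{cg}(f)\|\ge\frac{c}{r^{1/2}H(0,r)}\ge c\,r^{-1/2-2\theta}. \tag{2.7}
$$
*If $\delta_j=\theta\operatorname{sgn}j$, the middle expression is comparable to $r^{2\theta-1/2}$. If the $\delta_j$ are independent and identically distributed with mean zero and positive variance, it is almost surely comparable to $r^{-1/2}$. The constants may depend on $p$, $w$ and the sequence.*

*Proof.* For a finite set $Z\subset\mathbb Z$ with $|Z|\ge2$, put $P_Z(t)=\prod_{j\in Z}(t-\lambda_j)$. By partial fractions, $G/P_Z$ and $tG/P_Z$ are linear combinations of the $L_j$, $j\in Z$. They are therefore the Fourier transforms of functions $f_Z,g_Z\in L^2(I)$. Define
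$$
\mu(Z)=\int_{\mathbb R}\frac{G(t)^2}{P_Z(t)}\,dt .
$$
The integrand is a product of two $L^2$ functions. Write $f_Z=\sum c_k\varphi_k$, where $c_k=\langle f_Z,\tilde\varphi_k\rangle$. Plancherel's theorem gives
$$
\lambda_kc_k=\langle g_Z,\tilde\varphi_k\rangle-\frac{\mu(Z)}{G'(\lambda_k)}\quad(k\in\mathbb Z),\qquad
\mu(Z\cup\{k\})=G'(\lambda_k)c_k\quad(k\notin Z). \tag{2.8}
$$
Let $\tau_R=R^{1/2}/H(0,R)\ge R^\kappa$. Proposition 2.3 and the Cauchy–Schwarz inequality give
$$
\sum_{|k|\le R}G'(\lambda_k)^{-2}\lesssim\tau_R^2,\qquad
\sum_{R<k\le2R}G'(\lambda_k)^{-2}\ge\frac{R^2}{\sum_{R<k\le2R}G'(\lambda_k)^2}\gtrsim\tau_R^2 .
$$
The sequence $\langle g_Z,\tilde\varphi_k\rangle$ lies in $\ell^2$, and $\tau_R\to\infty$. Hence, if $\mu(Z)\ne0$, then for all large integers $R$,
$$
\sum_{|k|\le R}|\lambda_kc_k|^2\lesssim\tau_R^2\lesssim\sum_{R<k\le2R}|\lambda_kc_k|^2 . \tag{2.9}
$$

We claim that there are sets $Z$ of every size at least two with $\mu(Z)\ne0$. Note that $\mu(\{j,k\})=G'(\lambda_j)G'(\lambda_k)\langle\tilde\varphi_j,\tilde\varphi_k\rangle$. If this vanished for all $j\ne k$, the dual basis would be orthogonal, and so would $\{\varphi_j\}$. Every $\lambda_j-\lambda_k$ would then be an integer, and the $\delta_j$ would all be equal. This settles size two. If $\mu(Z)\neq0$, then (2.9) shows that $c_k\ne0$ for some $k\notin Z$, and (2.8) gives $\mu(Z\cup\{k\})\neq0$. The claim follows by induction.

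Choose such a $Z$ with $|Z|=p+2$, and let $f=f_Z$. Since $L_0$ is bounded, $\hat f(t)=O(|t|^{-p-1})$, and so $f\in H^1$. The samples of $f$ vanish outside $Z$. Thus, whatever the entries of $D$ are,
$$
\tilde A_{cg}(f)=Q_mv,\qquad v=\sum_{|k|\le R}a_k\varphi_k,\qquad R=r+R_0 .
$$
Here $R_0\ge\max_{j\in Z}|j|$ is a fixed integer, large enough for (2.9) to hold. For $u=f-v$,
$$
\|u\|^2\asymp\sum_{|k|\le R}|c_k-a_k|^2+\sum_{|k|>R}|c_k|^2\gtrsim\tau_R^2/R^2 .
$$
Writing $a_k=c_k+(a_k-c_k)$ and using (2.9) again, we get
$$
\|u'\|\le\|f'\|+\|v'\|\lesssim1+\tau_R+R\|u\|\lesssim R\|u\|.
$$
For $m\ge Cr$ with $C$ large, Lemma 2.1(ii) yields
$$
\|u\|\le2\|Q_mu\|=2\|Q_m(f-Q_mv)\|\lesssim\|f-\tilde A_{cg}(f)\|.
$$
Since $R\asymp r$ and $H(0,r)\le r^{2\theta}$, this proves (2.7).

For $\delta_j=\theta\operatorname{sgn}j$, direct integration gives $H(0,y)=(5/(1+4y^2))^{\theta}$. In the random case the $\delta_j$ are almost surely not all equal, and $\log H(0,y)=Y_y-Y_1$, where
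$$
Y_y=\sum_k\delta_k\int_{k-1/2}^{k+1/2}\frac{t\,dt}{t^2+y^2},\qquad \mathbb EY_y^2\lesssim\frac1y .
$$
The sum of $Y_y^2$ over dyadic $y$ is therefore finite almost surely. By Proposition 2.3(i), $H(0,y)\asymp1$ for $y\ge1$. ∎

**Remark 1.** Let $m=\lfloor n/C_0\rfloor$. Theorem 2.5 proves convergence whenever $r$ and $n$ tend to infinity, which includes the choice $r\asymp\log n$ of [3]. However, for every non-constant jitter, (2.7) exceeds $c/m$ when $r\le m/C$. The frame rate therefore requires $r\gtrsim n$. Conversely, $\Omega$ is onto by Proposition 2.2, so $r=2n+1$ gives $\tilde A_{cg}=A_{frm}$.

**Remark 2.** Theorem 2.5 cannot be deduced from (1.1). Take $\delta_j=(-1)^j\theta$ and $n\ge C_0m$. Then $\delta$ has a bounded primitive, and integration by parts gives $H(0,y)\asymp1$. For even $k$ with $|k|\le m/2$, the preceding proof applies to $e_kf$, whose samples are supported in $Z+k$. Its gridding error is $\gtrsim r^{-1/2}$, while its frame approximation error is $\lesssim m^{-1/2}$ by Lemma 2.1(ii) and (2.2). When $m/r$ is large, the columns of $\Omega D-\Psi^\dagger$ indexed by $Z+k$ thus have Frobenius norm $\gtrsim r^{-1/2}$. Summing squares over disjoint translates of $Z$ gives
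$$\|\Psi^*\Psi\Omega D-\Psi^*\|_F\gtrsim(m/r)^{1/2}$$
for every $D$ of bandwidth $r$.

## 3. Applications to Zero Padded Reconstruction

In practice the object often lies strictly inside the field of view, and no reconstruction is required near the boundary. We show that such a margin allows exponential convergence in the bandwidth.

### 3.1. Tapered Density Compensation

Let $\lambda_j\in\mathbb R^d$, and suppose that the functions $\varphi_j(x)=e^{2\pi i\lambda_j\cdot x}$ form a frame for $L^2(X)$, where $X\subset I^d$ is measurable. Let $T$ be the analysis operator and $A,B$ the frame bounds, so that $A\le T^*T\le B$. Let $K$ be a nonempty compact set whose closed $\varepsilon$-neighborhood lies in $X$. Functions in $L^2(K)$ are extended by zero.

We take the Gram matrix of the canonical dual frame and taper its entries. Writing a taper as an average over modulations is a standard way of approximating by band matrices. Our taper is a variant of the Kaiser–Bessel construction used in gridding [6].

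**Proposition 3.1.** *For every $s>0$ there is a positive semidefinite matrix $D^s$ with $\|D^s\|\le1/A$, such that $D^s_{jk}=0$ for $|\lambda_j-\lambda_k|\ge s$ and*
$$
\|f-T^*D^sTf\|_{L^2(K)}\le C_d\frac BA(1+\varepsilon s)^{d/2}e^{-2\pi\varepsilon s}\|f\|,\qquad f\in L^2(K).
$$

*Proof.* We first construct an even probability density $\nu$ with $\hat\nu(\xi)=0$ for $|\xi|\ge s$ and
$$
\int_{|y|>\varepsilon}\nu(y)\,dy\le C_d(1+\varepsilon s)^{d/2}e^{-2\pi\varepsilon s}. \tag{3.1}
$$
For $\varepsilon s\le1$, any even density with this spectrum will do. Otherwise, fix a real even Schwartz function $\chi$ with spectrum in $|\xi|\le\frac18$ and $\chi\ge\frac12$ on the unit ball. The Fourier transform of a smooth even probability density supported in $|\xi|\le\frac18$ has these properties. Put
$$
F(z)=\chi(z)\cos\big(a\sqrt{z\cdot z-1}\big),\qquad a=\pi\varepsilon s-\pi/4 .
$$
The cosine factor is entire and is bounded by $e^{a(1+|\operatorname{Im}z|)}$. By the Paley–Wiener–Schwartz theorem, $F$ has spectrum in the ball of radius $\frac a{2\pi}+\frac18=\frac{\varepsilon s}2$. For real $z$ we have $|F|\le|\chi|$ when $|z|>1$, and $F\ge\frac14e^{a-1}$ when $|z|\le a^{-1/2}$. Thus the normalization of $F(y/\varepsilon)^2$ has the required spectrum and satisfies (3.1).

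Let $M=T(T^*T)^{-2}T^*$. Then $0\le M\le1/A$, and $T^*MT$ is the identity on $L^2(X)$. With $U_y=\operatorname{diag}(e^{2\pi i\lambda_j\cdot y})$, define
$$
D^s=\int U_yMU_y^*\,\nu(y)\,dy,\qquad\text{that is,}\qquad D^s_{jk}=\hat\nu(\lambda_j-\lambda_k)M_{jk}.
$$
Positivity, the norm bound and the band structure are immediate.

Let $f,g\in L^2(K)$. If $|y|\le\varepsilon$, the translates of $f$ and $g$ by $y$ lie in $L^2(X)$, and $U_y^*Tf=T(f(\cdot-y))$. Hence $\langle MU_y^*Tf,U_y^*Tg\rangle=\langle f,g\rangle$. For every other $y$, both forms are positive and bounded by $B/A$, so they differ by at most $(B/A)\|f\|\|g\|$. Integrate against $\nu$ and use (3.1). ∎

We next account for finite data and for the truncation of the convolution. Let $D$ and $\mathbf f$ be the restrictions of $D^s$ and $Tf$ to the indices with $|\lambda_j|\le n$. The practical gridding sum is
$$
A_{cg}(f)=\frac1w\sum_{|\lambda_j|\le n}\ \sum_{l\in\mathbb Z^d,\ |l-\lambda_j|\le q}(D\mathbf f)_j\,\hat w(l-\lambda_j)\,e_l\qquad\text{on }K .
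$$
The window now needs to be positive only on $K$.

**Theorem 3.2.** *Under the assumptions of this subsection, let $n>s>0$ and $q\ge d(d+1)/\varepsilon$. There is a window $w$, equal to $1$ on $K$, such that for all $f\in L^2(K)$,*
$$
\|f-A_{cg}(f)\|_{L^2(K)}\le C\Big[(1+s)^{d/2}e^{-2\pi\varepsilon s}+e^{-\varepsilon q/d}\Big]\|f\|+C\Big(\sum_{|\lambda_j|>n-s}|\hat f(\lambda_j)|^2\Big)^{1/2}.
$$
*The map from data in $\ell^2$ to the reconstruction in $L^2(K)$ has norm at most $C$. Here $C$ depends only on $d,\varepsilon,A,B$.*

*Proof.* Let $N=\lfloor\varepsilon q/d\rfloor\ge d+1$. We use the usual cutoff by repeated averaging. Convolve the indicator of the $\varepsilon/2$-neighborhood of $K$ with $N$ copies of the uniform density on the centered cube of side $\varepsilon/(N\sqrt d)$. The result $w$ equals $1$ on $K$, is supported in $X$, and satisfies
$$
|\hat w(\xi)|\le\Big(\frac{Nd}{\pi\varepsilon|\xi|}\Big)^N\le\pi^{-N}\Big(\frac q{|\xi|}\Big)^{d+1},\qquad|\xi|>q .
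$$
The upper frame bound, applied to modulated indicators of a small ball, bounds the number of $\lambda_j$ in any unit cube. The matrix $[\hat w(l-\lambda_j)\mathbf 1_{|l-\lambda_j|>q}]$ therefore has absolute row and column sums at most $Cq^d\pi^{-N}\le Ce^{-\varepsilon q/d}$. By Schur's test its norm obeys the same bound. Since $\hat w(l-\lambda_j)$ is the $l$-th Fourier coefficient of $w\varphi_j$, we get, for arbitrary data,
$$
\|A_{cg}(f)-T^*D\mathbf f\|_{L^2(K)}\le Ce^{-\varepsilon q/d}\|D\mathbf f\|. \tag{3.2}
$$
This proves stability, because $\|D\|\le1/A$. Finally, $D^s-D$ has norm at most $2/A$ and annihilates vectors supported in $|\lambda_j|\le n-s$. Proposition 3.1 completes the proof. ∎

In particular, if $\hat f(\xi)=O(|\xi|^{-\sigma-d/2})$ with $\sigma>0$, then $s$ and $q$ of order $\log n$ give the error $O(n^{-\sigma})$. In one dimension, evaluation on a uniform grid of $O(n)$ points then takes $O(n\log n)$ operations. This count excludes the precomputation of $D$, which uses the dual frame and is not the minimization (2.1).

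### 3.2. The Necessary Bandwidth

We return to the jittered samples of Section 2, with $X=I$ and $K=[-\frac12+\varepsilon,\frac12-\varepsilon]$. The oversampling ratio is $1/(1-2\varepsilon)$. Fix $p\in\mathbb N$, and let $\mathcal F$ be the set of $f\in L^2(K)$ with $|\hat f(t)|\le(1+|t|)^{-p-1}$ on $\mathbb R$. Define
$$
E(n,r)=\inf_{D\text{ of bandwidth }r}\ \sup_{f\in\mathcal F}\|f-T^*D\mathbf f\|_{L^2(K)} .
$$
The compensated sum $T^*D\mathbf f$ is the gridding reconstruction with $q=\infty$, for every window. The effect of a finite $q$ is bounded in (3.2).

**Theorem 3.3.** *Let $\delta_j=(-1)^j\theta$, where $0<\theta<1/4$, and let $0<\varepsilon<1/4$. There are an absolute constant $\gamma_0>0$ and a constant $c=c(\theta,\varepsilon,p)>0$ such that, for all $n$ and $r$,*
$$
E(n,r)\ge c\,r^{-p-3/2}e^{-\gamma(\varepsilon)r},\qquad\gamma(\varepsilon)=\min\{\log\cot(\tfrac\pi4-\pi\varepsilon),\ \gamma_0\}.
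$$

*Proof.* Constants in this proof may depend on $\theta,\varepsilon,p$. Fix $D$ of bandwidth $r$, and let $E$ be its worst error on $\mathcal F$. Fix an integer $M_0\ge2/(\frac14-\varepsilon)$ and put $\eta=1/(2M_0r)$.

Rescale a fixed smooth bump to a function $a$ supported in $[-\eta,\eta]$ with $\|a\|=1$, and let $a_x=a(\cdot-x)$. Then $|\hat a(t)|\lesssim r^{p+1/2}(1+|t|)^{-p-1}$. For suitable coefficients $\beta_{jk}$,
$$
\Gamma(x,y):=\langle T^*DTa_y,a_x\rangle=\sum_{|j-k|<r}\beta_{jk}e^{2\pi i(\lambda_jx-\lambda_ky)},
$$
and the sum is finite. With $E'=r^{p+1/2}E$ we have
$$
|\Gamma(x,y)-\langle a_y,a_x\rangle|\lesssim E'\qquad\text{for }|x|,|y|\le\tfrac12-\varepsilon-\eta . \tag{3.3}
$$

Let $\omega=e^{i\pi\theta}$, so that $e^{i\pi\lambda_j}$ equals $\omega$ for even $j$ and $-\bar\omega$ for odd $j$. Let $P(y)$ be the part of $\Gamma(y,y)$ with $j$ odd and $k$ even. Checking the four parity classes gives
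$$
\Gamma(y+\tfrac12,y+\tfrac12)+\omega\Gamma(y+\tfrac12,y)-\omega\Gamma(y,y+\tfrac12)-\omega^2\Gamma(y,y)=-4\cos^2(\pi\theta)P(y).
$$
The same combination of the exact inner products is $1-\omega^2$. Put $c_0=(\omega^2-1)/(4\cos^2\pi\theta)\ne0$. Then (3.3) implies
$$
|P(y)-c_0|\lesssim E'\qquad\text{for }|y+\tfrac14|\le\tfrac14-\varepsilon-\eta . \tag{3.4}
$$
On the other hand, $P(y+\frac12)=-\bar\omega^2P(y)$ for all $y$. We exploit this in two ways.

*First estimate.* Put $\Delta(y)=P(y-\frac14+\eta)-P(y-\frac14)$ and $b=\frac14-\varepsilon-2\eta$. Since $|\Delta|$ has period $\frac12$, (3.4) gives $|\Delta|\lesssim E'$ on $\Sigma=[-b,b]+\frac12\mathbb Z$.

We extend this bound by the classical Bernstein–Walsh argument for an arc, whose growth factor also governs the rate in [5]. Define
$$
\Phi(y)=\max_\pm\big|\zeta\pm\sqrt{\zeta^2-1}\big|,\qquad\zeta=\frac{\sin2\pi y}{\sin2\pi b}.
$$
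The function $\log\Phi$ is continuous, vanishes on $\Sigma$, is harmonic on $\mathbb C\setminus\Sigma$, and is at least $2\pi|\operatorname{Im}y|-O(1)$. The frequencies of $\Delta$ lie in $[-r,r]$. Thus $\log|\Delta|-r\log\Phi$ is subharmonic and bounded above on $\mathbb C\setminus\Sigma$. The extended maximum principle gives $|\Delta|\lesssim E'\Phi^r$.

On the real line $\Phi\le\cot\pi b$. As $\eta=O(1/r)$ and $b\ge\frac12(\frac14-\varepsilon)$, it follows that
$$
|\Delta(y)|\lesssim E'\cot^r(\tfrac\pi4-\pi\varepsilon),\qquad y\in\mathbb R .
$$
The sum of $\Delta(k\eta)$ over $0\le k<M_0r$ is $P(\frac14)-P(-\frac14)=-(1+\bar\omega^2)P(-\frac14)$. Since $1+\bar\omega^2\ne0$, (3.4) yields
$$
1\lesssim rE'\cot^r(\tfrac\pi4-\pi\varepsilon). \tag{3.5}
$$

*Second estimate.* Turán's lemma [10] states that an exponential sum $g$ with $N$ real frequencies satisfies
$$\sup_J|g|\le(C|J|/|J'|)^{N-1}\sup_{J'}|g|$$
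for intervals $J'\subset J$, where $C$ is absolute. The sum $g(y)=\Gamma(y,y)-1$ has at most $4r$ distinct frequencies, and $|g|\lesssim E'$ on $[-\frac14,\frac14]$ by (3.3). Hence $|g|\lesssim e^{\gamma_0r}E'$ on $[-1,1]$, with $\gamma_0$ absolute.

A shift by $\frac12$ fixes the constant and the terms of $g$ in which $j$ and $k$ have equal parity. It multiplies the terms with $j$ even and $k$ odd by $-\omega^2$. Therefore
$$
g(y+1)+(\omega^2-1)g(y+\tfrac12)-\omega^2g(y)=-(1+\bar\omega^2)(\omega^2-\bar\omega^2)P(y).
$$
The factor on the right is nonzero. Taking $y=-\frac14$ and using (3.4), we get $1\lesssim e^{\gamma_0r}E'$. Together with (3.5), this proves the theorem. ∎

Call a sequence of bandwidths $r_n$ *sufficient* if $E(n,r_n)=O(n^{-p-1/2})$ for every jitter bounded by $\theta$.

**Corollary 3.4.** *Let $0<\theta<1/4$ and $p\in\mathbb N$, and put $\ell=\liminf r_n/\log n$.*

(i) *Let $0<\varepsilon<1/4$. Then $r_n$ is sufficient if $\ell>\dfrac{p+1/2}{2\pi\varepsilon}$, and is not sufficient if $\ell<\dfrac{p+1/2}{\gamma(\varepsilon)}$.*

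(ii) *If $1/4<\varepsilon<1/2$, then $r_n=1$ is sufficient.*

*Proof.* Since $E(n,r)$ is nonincreasing in $r$, we may assume $r_n=O(\log n)$ in the first claim. The matrix $D^s$ with $s=r_n-1$ has bandwidth $r_n$. Apply Theorem 3.2 and (3.2) with $q\to\infty$. The second claim follows from Theorem 3.3 along a subsequence realizing $\ell$.

For (ii), let $f,g\in L^2(K)$. The function $F=\hat f\,\overline{\hat g}$ has spectrum in $[-1+2\varepsilon,1-2\varepsilon]$. Choose a Schwartz function $\chi$ with $\chi(0)=1$ and spectrum in $|x|\le2\varepsilon-\frac12$. For fixed $t$, the function $F(\cdot)\chi(t-\cdot)$ is the Fourier transform of an element of $L^2(I)$. Expanding it in the $L_j$ and evaluating at $t$ gives
$$
F(t)=\sum_jF(\lambda_j)\chi(t-\lambda_j)L_j(t).
$$
The $L_j$ are uniformly bounded and $\sum|F(\lambda_j)|<\infty$, so we may integrate term by term. This gives $\langle f,g\rangle=\sum_j\alpha_jF(\lambda_j)$, with the bounded weights $\alpha_j=\int\chi(t-\lambda_j)L_j(t)\,dt$. Thus $T^*\operatorname{diag}(\alpha_j)Tf=f$ on $K$. Truncation to $|j|\le n$ costs $O(n^{-p-1/2})$ on $\mathcal F$. ∎

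**Remark 3.** We have $\gamma(\varepsilon)=2\pi\varepsilon+O(\varepsilon^3)$ as $\varepsilon\to0$, and $\gamma(\varepsilon)\le C\varepsilon$ on $(0,\frac14)$. The two thresholds in Corollary 3.4(i) therefore differ by at most an absolute factor, and their ratio tends to one as $\varepsilon\to0$. Theorem 3.3 also shows that the constant $2\pi$ in Proposition 3.1 cannot be replaced by a larger constant independent of $\varepsilon$.

## 4. Conclusion

For jitter bounded by $\theta\in(0,1/4)$, frame theoretic convolutional gridding converges on functions of bounded variation. Its worst-case rate $r^{2\theta-1/2}$ is optimal among banded DCF matrices in the range $r\le m/C$, $n\ge C_0m$. On the full interval, a logarithmic bandwidth therefore gives convergence, but not the rate of the frame approximation. With any positive margin, tapering the Gram matrix of the dual frame recovers that rate away from the boundary with a logarithmic bandwidth. Below twofold oversampling, this order of bandwidth is also necessary for the compensated sum under alternating jitter.

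Several questions remain open. For random jitter on the full interval, our upper and lower rates differ by a factor $\log^2r$. For a fixed margin, we locate the optimal exponent only between $2\pi\varepsilon$ and $\gamma(\varepsilon)$. Sampling patterns that do not generate a frame, such as the logarithmic pattern in [3], are not covered.
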